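\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}_2}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dd}{\mathrm{d}}

\title{A Short Error Analysis of Runge--Kutta Langevin Monte Carlo\\
beyond Log-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Runge--Kutta methods raise the accuracy of Langevin Monte Carlo
(LMC) while evaluating only gradients. For a family of such methods, Yang and
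Wang (2026) proved a uniform-in-time $\W$-error bound of order
$O(d^{3/2}h^{3/2})$ under smoothness, dissipativity and a log-Sobolev
inequality. We give a short proof of their theorem, for the same methods, the
same stepsizes and the same exponential rate. The main observation is that the
state-dependent part of the local error is dominated by a function with
Lipschitz constant $O(h^2)$. It can therefore be evaluated under the target
distribution, at a cost that the ergodicity of the diffusion absorbs. The proof
needs no higher moments of the iterates, no It\^o--Taylor expansion and no
general mean-square convergence theorem. It also shows that a second moment of
the initial value suffices, and that dissipativity is unnecessary below a
dimension-independent stepsize.
\end{abstract}

\section{Introduction}

A standard way to sample from a distribution
$\pi(\dd x)\propto e^{-U(x)}\dd x$ on $\R^d$ is to discretize the Langevin
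stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
\dd X_t=-\nabla U(X_t)\,\dd t+\sqrt2\,\dd W_t ,
\end{equation}
which leaves $\pi$ invariant. Here $W$ is a $d$-dimensional Brownian motion for
a filtration $(\cF_t)_{t\ge0}$, and $X_0$ is $\cF_0$-measurable. The Euler
method gives the classical Langevin Monte Carlo (LMC) algorithm, whose bias is
in general no better than first order in the stepsize $h$. For strongly convex
$U$, order $3/2$ in $\W$-distance was reached by \citet{SZ19} with a Taylor
scheme, and by \citet{LWME19} with a Runge--Kutta scheme whose error is
$O(d^{3/2}h^{3/2})$.

\citet{YW26} introduced a family of Runge--Kutta LMC (RKLMC) algorithms, one of
which uses just two gradients per step. They proved the bound
$O(d^{3/2}h^{3/2})$ with convexity replaced by dissipativity and a log-Sobolev
inequality (LSI). Theirs is the only proof of this theorem that we know. It
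bounds moments of every order for the iterates, uniformly in time and in $h$.
It then compares both the SDE and the algorithm with an It\^o--Taylor scheme,
which produces twelve remainder terms, and passes to finite-time errors through
a mean-square convergence theorem of \citet{YW25}. Ergodicity finally makes the
bound uniform in time. Uniform control of the numerical process is also a
hypothesis of the frameworks of \citet{SS24} and \citet{LWY26}. This suggests
a first question:

\medskip\noindent
{\bf (Q1).} {\it Can the error be bounded without propagating higher moments of
the algorithm?}
\medskip

For contractive SDEs, \citet{LZT22} avoid a priori moment bounds by absorbing
local errors that grow linearly in the state. \citet{VW19} use a related
absorption for the Euler method under an LSI, comparing the second moment of
$\nabla U$ with its value under $\pi$. At order $3/2$ there is an obstacle:
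Taylor expansion produces squares and cubes of $|\nabla U|$, and the
$\W$-distance does not control their mean squares. So we also ask:

\medskip\noindent
{\bf (Q2).} {\it Is there a direct local error estimate that has the full order
and grows only linearly in $|\nabla U|$?}
\medskip

Both answers are positive. Where $h|\nabla U(x)|>1$, Taylor expansion is
wasteful, and the Lipschitz continuity of $\nabla U$ gives a better bound.
Keeping the better of the two bounds, we find that the state enters the local
error estimate only through $h\,\psi(h|\nabla U(x)|)$, where
\begin{equation}\label{eq:psi}
\psi(u):=\min\{u,u^{3/2}\},\qquad u\ge0 .
\end{equation}
The power $3/2$ gives the correct order under $\pi$. Since $\psi$ is Lipschitz,
changing from $\pi$ to another law $\nu$ costs only $O(h)\,\W(\nu,\pi)$ per unit
time, which ergodicity absorbs when $h$ is below a constant. For larger $h$ the
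theorem asks for no more than a crude stability estimate.

The other ingredients are known. Combining finite-time accuracy with ergodicity
over blocks of fixed length is the strategy of \citet{YW25,YW26}; see also
\citet{DE21} and \citet{SS24}. Splitting a local error into a centered part and
a smaller remainder underlies the classical mean-square theory \citep{MT04}, and
\citet{SSZ21} do this at stationarity for contractive integrators. The
ergodicity estimate is taken from \citet{Wang20}.

\paragraph{Contributions.}
\begin{itemize}
\item We give a short and complete proof of Theorem~2.6 of \citet{YW26}. One
pathwise Taylor formula treats the numerical stages and the exact solution
together. No result from the numerical analysis of SDEs is quoted.
\item The proof lowers the initial moment requirement from six to two. For
stepsizes below a dimension-independent threshold it also removes
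dissipativity.
\end{itemize}

Section~\ref{sec:main} states the algorithms and the results.
Section~\ref{sec:overview} divides the argument into four parts, and
Section~\ref{sec:conclusion} concludes. The appendices contain the proofs.

\section{Main Results}\label{sec:main}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of
a matrix or tensor, and $\|\xi\|_p:=(\E|\xi|^p)^{1/p}$. The set of probability
laws on $\R^d$ with a finite second moment is $\cP$, and $\W$ is the quadratic
Wasserstein distance on it. We abbreviate
\[
g:=\nabla U,\qquad g':=\nabla^2U,\qquad g'':=\nabla^3U ,
\]
and regard $g''(x)[\cdot,\cdot]$ as a symmetric bilinear map into $\R^d$. The
letter $C$ denotes constants that depend only on the coefficients of the method
and on the constants in the hypotheses in force. They never depend on $d$, $h$
or $n$.

Throughout, $0<h\le1$ and $t_n:=nh$. The noise of the $n$-th step, its time
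average and its maximum are
\[
B^n_s:=\sqrt2\,(W_{t_n+s}-W_{t_n}),\qquad
\bar B^n:=\frac1h\int_0^hB^n_s\,\dd s,\qquad
S_n:=\max_{0\le s\le h}|B^n_s| .
\]
They are independent of $\cF_{t_n}$. The vectors $B^n_s$ and $\bar B^n$ are
centered, with covariances $2sI_d$ and $\frac{2h}3I_d$. Doob's inequality gives
\begin{equation}\label{eq:S}
\|S_n\|_6\le\tfrac65\|B^n_h\|_6\le C\sqrt{dh}.
\end{equation}

\subsection{Accelerated LMC Algorithms}

Fix real coefficients $\alpha,\beta,a_{11},a_{21},a_{22},b_1,b_2$ that satisfy
the order conditions
\begin{equation}\label{eq:order}
\alpha a_{11}+\beta(a_{21}+a_{22})=\tfrac12,\qquad
\alpha b_1+\beta b_2=1,\qquad
\alpha b_1^2+\beta b_2^2=\tfrac32 .
\end{equation}
For $x,z\in\R^d$ define the stages and their weighted gradient by
\begin{gather*}
\Phi_0=x,\qquad
\Phi_1=x-a_{11}hg(x)+b_1z,\qquad
\Phi_2=x-a_{21}hg(x)-a_{22}hg(\Phi_1)+b_2z,\\
F(x,z):=(1-\alpha-\beta)\,g(\Phi_0)+\alpha\,g(\Phi_1)+\beta\,g(\Phi_2).
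\end{gather*}
The RKLMC algorithm of \citet{YW26} is
\begin{equation}\label{eq:rk}
Y_{n+1}=Y_n-hF(Y_n,\bar B^n)+B^n_h,\qquad Y_0=X_0 .
\end{equation}
In their notation, $B^n_h=\sqrt2\,\Delta W_{n+1}$ and
$\bar B^n=\sqrt2\,\Delta Z_{n+1}/h$. The two-gradient method corresponds to
$\alpha=\frac23$, $\beta=0$, $a_{11}=\frac34$, $b_1=\frac32$. When $X_0$ has law
$\nu$, we denote the laws of $X_t$ and $Y_n$ by $\nu p_t$ and $\nu q_n$.

\subsection{Main Results}

The assumptions are those of \citet{YW26}. All their constants are positive and
independent of $d$.

\begin{assumption}[Dissipativity]\label{a:diss}
$\langle x,g(x)\rangle\ge\mu|x|^2-\mu'd$ for every $x\in\R^d$.
\end{assumption}

\begin{assumption}[Lipschitz gradient]\label{a:1}
$U\in\mathcal C^2$ and $|g(x)-g(y)|\le L_1|x-y|$ for all $x,y$.
\end{assumption}

\begin{assumption}[Lipschitz Hessian]\label{a:2}
$U\in\mathcal C^3$ and $\|g'(x)-g'(y)\|\le L_2|x-y|$ for all $x,y$.
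\end{assumption}

\begin{assumption}[Lipschitz third derivative]\label{a:3}
$U\in\mathcal C^4$ and $\|g''(x)-g''(y)\|\le L_3|x-y|$ for all $x,y$.
\end{assumption}

\begin{assumption}[LSI]\label{a:lsi}
$\pi(\phi^2\log\phi^2)\le\rho\,\pi(|\nabla\phi|^2)$ whenever
$\phi\in\mathcal C^1_b$ and $\pi(\phi^2)=1$.
\end{assumption}

As in that paper, $L_1'>0$ is a dimension-independent constant with
$|g(0)|\le L_1'\sqrt d$. Also, $(\cK,\eta)$ is any fixed pair of positive
dimension-independent constants such that
\begin{equation}\label{eq:erg}
\W(\nu p_t,\pi)\le\cK e^{-\eta t}\,\W(\nu,\pi),\qquad t\ge0,\quad\nu\in\cP .
\end{equation}
Such a pair exists by Proposition~\ref{p:erg}, and $t=0$ shows that $\cK\ge1$.
Constants may depend on this pair.

\begin{theorem}[Error bound for RKLMC]\label{t:main}
Suppose that Assumptions \ref{a:diss}--\ref{a:lsi} hold and that $X_0\sim\nu$
satisfies $\E|X_0|^2\le\sigma d$, with $\sigma$ independent of $d$. Put
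$\kappa_1:=4\alpha^2a_{11}^2+\beta^2(6a_{21}^2+18a_{22}^2+9a_{11}^2a_{22}^2)$
and
\[
h_0:=1\wedge\frac1{2L_1'}\wedge\frac1{2L_1}\wedge\frac4\mu\wedge
\frac{\mu}{32L_1^2}\wedge\frac{\mu}{4\kappa_1L_1^2}\wedge
\frac{\mu^2}{8\kappa_1L_1^3},
\qquad
\lambda:=\frac{\eta}{\log\cK+1+\eta/(2L_1)} .
\]
There are constants $C_1,C_2$, independent of $d$, $h$ and $n$, such that
\begin{equation}\label{eq:main}
\W(\nu q_n,\pi)\le C_1d^{3/2}h^{3/2}+C_2d^{1/2}e^{-\lambda nh}
\qquad\text{for all } 0<h\le h_0,\ n\ge0 .
\end{equation}
\end{theorem}

This is Theorem~2.6 of \citet{YW26}, except that they assume
$\E|X_0|^{2q}\le\sigma(q)d^q$ for all $q\le3$. Their mixing time
$\widetilde O(d\epsilon^{-2/3})$ for accuracy $\epsilon\in(0,1)$ follows by
taking $h=h_0\wedge d^{-1}(\epsilon/(2C_1))^{2/3}$ and
$n\ge(\lambda h)^{-1}\log(2C_2\sqrt d/\epsilon)$. The core of our proof is the
following statement, which does not involve $\mu$, $\mu'$ or $L_1'$.

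\begin{theorem}[Small stepsizes, without dissipativity]\label{t:small}
Suppose that Assumptions \ref{a:1}--\ref{a:lsi} hold, and let $\lambda$ be any
number in $(0,\eta)$. There are constants $h_*\in(0,1]$ and $C_*$, depending
only on $L_1,L_2,L_3,\cK,\eta,\lambda$ and the coefficients of the method, such
that
\[
\W(\nu q_n,\pi)\le C_*(dh)^{3/2}+C_*e^{-\lambda nh}\,\W(\nu,\pi)
\qquad\text{for all } 0<h\le h_*,\ n\ge0,\ \nu\in\cP .
\]
\end{theorem}

Table~\ref{tab} compares the two proofs. Both have constants that are
exponential in the length of a time block, and we do not claim that ours are
numerically smaller.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs of the error bound \eqref{eq:main}.}
\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
 & \citet{YW26} & This work\\
\midrule
Local error & It\^o--Taylor scheme, twelve remainders & one Taylor remainder\\
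Local to finite time & quoted convergence theorem & orthogonality, Gr\"onwall\\
Moments of $Y_n$ & sixth, uniformly in $h$ & crude second, only for $h>h_*$\\
Moments of $X_0$ & sixth & second\\
Dissipativity & used for every $h$ & used only in Theorem~\ref{t:main}\\
Long times & ergodicity over blocks & ergodicity over blocks\\
\bottomrule
\end{tabular}
\end{table}

\section{Overview of Non-asymptotic Error Analysis}\label{sec:overview}

The map $F$ is built from sums and compositions of Lipschitz maps. Under
Assumption~\ref{a:1} it therefore satisfies, uniformly in $h\le1$,
\begin{equation}\label{eq:Flip}
|F(x,z)-F(x',z')|\le C\big(|x-x'|+|z-z'|\big).
\end{equation}
In particular, $\nu q_n\in\cP$ whenever $\nu\in\cP$.

\paragraph{Part 1: One-Step Defect.}
We view $F$ as a quadrature rule for the average of $g$ along the exact
solution. Recall $\psi$ from \eqref{eq:psi}.

\begin{proposition}[Quadrature error]\label{p:local}
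Under Assumptions \ref{a:1}--\ref{a:3}, every solution of \eqref{eq:sde}
satisfies
\[
F(X_{t_n},\bar B^n)-\frac1h\int_{t_n}^{t_{n+1}}g(X_t)\,\dd t=M_n+R_n ,
\]
where $M_n$ is $\cF_{t_{n+1}}$-measurable, $\E[M_n\mid\cF_{t_n}]=0$, and almost
surely
\[
|M_n|\le CS_n^2,\qquad
|R_n|\le C\Big(h^{3/2}+S_n^3+\psi\big(h|g(X_{t_n})|\big)\Big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:local}.

\paragraph{Part 2: Exponential Ergodicity of Langevin Dynamics.}
The next fact is known \citep{Wang20} and does not involve the algorithm.
Appendix~\ref{app:finite} recalls its short derivation.

\begin{proposition}[Ergodicity in $\W$-distance]\label{p:erg}
Under Assumptions \ref{a:1} and \ref{a:lsi}, the bound \eqref{eq:erg} holds with
$\eta=2/\rho$ and a constant $\cK$ that depends only on $\rho$ and $L_1$.
\end{proposition}

\paragraph{Part 3: Finite-Time Strong Error Bound.}
Summing the defects gives an estimate in which the initial law appears only
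through its distance from $\pi$, multiplied by $h$.

\begin{proposition}[Finite-time error]\label{p:finite}
Under Assumptions \ref{a:1}--\ref{a:lsi}, for each $T>0$ there is a constant
$C_T>0$, independent of $d$, $h$ and $\nu$, such that for
$X_0=Y_0\sim\nu\in\cP$,
\[
\|X_{t_n}-Y_n\|_2\le C_T\big((dh)^{3/2}+h\,\W(\nu,\pi)\big),\qquad t_n\le T .
\]
\end{proposition}

This is also proved in Appendix~\ref{app:finite}.

\paragraph{Part 4: Uniform-in-Time Error Bound in $\W$-Distance.}
By Proposition~\ref{p:finite}, \eqref{eq:erg} and the triangle inequality,
\begin{equation}\label{eq:block}
\W(\nu q_n,\pi)\le\big(\cK e^{-\eta t_n}+C_Th\big)\,\W(\nu,\pi)+C_T(dh)^{3/2},
\qquad t_n\le T,\quad\nu\in\cP .
\end{equation}
Choose first $T$ large and then $h_*$ small. For $h\le h_*$ and $t_n$ near $T$
the bracket is less than one, and iteration gives Theorem~\ref{t:small}. In the
remaining range $h_*<h\le h_0$, powers of $h$ are comparable to constants, so
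the following estimate is enough.

\begin{proposition}[Crude stability]\label{p:stab}
Under Assumptions \ref{a:diss} and \ref{a:1}, for $h\le h_0$ and all $n\ge0$,
\[
\|Y_n\|_2\le\|X_0\|_2+C\sqrt d/h .
\]
\end{proposition}

Because we can afford the factor $1/h$, the noise is handled by the triangle
inequality alone; see Appendix~\ref{app:stab}. Appendix~\ref{app:main} completes
the proofs of both theorems.

\section{Conclusion and Future Work}\label{sec:conclusion}

The $O(d^{3/2}h^{3/2})$ bound for RKLMC follows from one truncated Taylor
estimate, integration by parts under $\pi$, and ergodicity of the diffusion.
Dissipativity serves only to bound the initial distance and to reach the full
stepsize range. It would be interesting to know whether the same truncation
removes the moment estimates from the analysis of underdamped schemes, such as
those of \citet{LWY26}.

\appendix

\section{Proof of Proposition \ref{p:local}}\label{app:local}

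Drop the index $n$ from $B^n$, $\bar B^n$ and $S_n$, and set
\[
x:=X_{t_n},\qquad r:=h|g(x)|,\qquad \ell:=\max\{\sqrt h,\sqrt r,S\}.
\]
Call $y$ a \emph{node} if it is one of the stages $\Phi_i$ at $(x,\bar B)$ or
one of the points $X_{t_n+s}$, $0\le s\le h$.

\paragraph{A common form for the nodes.}
Each node can be written as $y=x+G-\tau g(x)+\zeta$, with
\[
\begin{array}{c|ccc}
y & G & \tau & \zeta\\ \hline
\Phi_0 & 0 & 0 & 0\\
\Phi_1 & b_1\bar B & a_{11}h & 0\\
\Phi_2 & b_2\bar B & (a_{21}+a_{22})h & -a_{22}h\,\big(g(\Phi_1)-g(x)\big)\\
X_{t_n+s} & B_s & s & -\int_0^s\big(g(X_{t_n+u})-g(x)\big)\,\dd u
\end{array}
\]
In every row $|G|\le CS$ and $|\tau g(x)|\le Cr$. Since $g$ is Lipschitz and
$h\le1$,
\begin{equation}\label{eq:nodes}
|y-x|\le C(r+S),\qquad|\zeta|\le Ch(r+S).
\end{equation}
For the stages this is read off row by row. For the last row, apply
Gr\"onwall's inequality to
$|X_{t_n+s}-x|\le r+S+L_1\int_0^s|X_{t_n+u}-x|\,\dd u$.

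\paragraph{One remainder.}
For each node define $\cR_y$ by
\begin{equation}\label{eq:taylor}
g(y)=g(x)+g'(x)\big(G-\tau g(x)\big)+\tfrac12g''(x)[G,G]+\cR_y .
\end{equation}
Note that $\|g'\|\le L_1$ and $\|g''\|\le L_2$. If $\ell>1$, then $g(y)-g(x)$
and the two derivative terms in \eqref{eq:taylor} are each at most
$C(r+S+S^2)$ in norm, so $|\cR_y|\le C\ell^2$. If $\ell\le1$, put $v:=y-x$. By
\eqref{eq:nodes}, $|v|+|G|\le C\ell$, $|v-G|\le C\ell^2$ and
$|\zeta|\le C\ell^3$. Taylor's formula then gives
\[
|\cR_y|\le|g'(x)\zeta|+\tfrac12\big|g''(x)[v-G,v+G]\big|+\tfrac{L_3}6|v|^3
\le C\ell^3 .
\]
As $\ell^2$ is one of $h$, $S^2$ and $r$, in both cases
\begin{equation}\label{eq:rem}
|\cR_y|\le C\psi(\ell^2)\le C\big(h^{3/2}+S^3+\psi(r)\big).
\end{equation}

\paragraph{Cancellation.}
Sum \eqref{eq:taylor} over the stages with weights $1-\alpha-\beta$, $\alpha$,
$\beta$, and subtract its average over the nodes $X_{t_n+s}$, $s\in[0,h]$. Both
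averages have total weight one. By the first two conditions in
\eqref{eq:order}, both give $\tau$ the value $h/2$ and $G$ the value $\bar B$.
Hence the constant and linear terms cancel. The remainders contribute a term
$R_n$, which has the required bound by \eqref{eq:rem}. By the third condition in
\eqref{eq:order}, the quadratic terms contribute
\[
M_n:=\frac34\,g''(x)[\bar B,\bar B]-\frac1{2h}\int_0^hg''(x)[B_s,B_s]\,\dd s .
\]
This is $\cF_{t_{n+1}}$-measurable, and $|M_n|\le CS^2$. Finally, the
covariances of $\bar B$ and $B_s$ give
\[
\E[M_n\mid\cF_{t_n}]
=\Big(\frac34\cdot\frac{2h}3-\frac1{2h}\int_0^h2s\,\dd s\Big)\Delta g(x)=0 ,
\]
where the Laplacian acts on each component. \qed

\section{Proofs of Propositions \ref{p:erg} and \ref{p:finite}}\label{app:finite}

We quote three classical consequences of Assumption~\ref{a:lsi}, writing $\KL$
for relative entropy. First, $\pi$ has moments of all orders, by Herbst's
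argument. Second, $\KL(\nu p_t|\pi)\le e^{-4t/\rho}\KL(\nu|\pi)$. Both are in
\citet[Chapter~5]{BGL14}. Third, $\W(\nu,\pi)^2\le\rho\KL(\nu|\pi)$
\citep[Theorem~1]{OV00}.

The first fact and the linear growth of $g$ justify, through a cutoff, the
integration by parts
\begin{equation}\label{eq:ibp}
\pi(\langle V,g\rangle)=\pi(\operatorname{div}V)
\end{equation}
for every $\mathcal C^1$ vector field $V$ such that $V$ and
$\operatorname{div}V$ grow at most polynomially.

\begin{proof}[Proof of Proposition \ref{p:erg}]
We follow \citet{Wang20}, obtaining the entropy bound at time one by a change of
measure as in \citet{ATW06}. Let $X$ start at $x$, and put
$\tilde X_t:=X_t+(1-t)(y-x)$ for $t\le1$. Then $\tilde X_0=y$ and
$\tilde X_1=X_1$, and $\tilde X$ solves \eqref{eq:sde} with the additional drift
$g(\tilde X_t)-g(X_t)-(y-x)$. This drift has norm at most $(1+L_1)|x-y|$, so
Girsanov's theorem gives
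$\KL(\delta_xp_1|\delta_yp_1)\le\frac14(1+L_1)^2|x-y|^2$. Integrate over an
optimal coupling of $\nu$ and $\pi$, using the joint convexity of $\KL$. With
the facts quoted above, for $t\ge1$,
\[
\W(\nu p_t,\pi)^2\le\rho\,e^{-4(t-1)/\rho}\KL(\nu p_1|\pi)
\le\tfrac\rho4(1+L_1)^2e^{-4(t-1)/\rho}\,\W(\nu,\pi)^2 .
\]
For $t\le1$, driving two solutions with the same noise gives
$\W(\nu p_t,\pi)\le e^{L_1}\W(\nu,\pi)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:finite}]
We first estimate $f(x):=\psi(h|g(x)|)$ under $\pi$. As with the familiar bound
$\pi(|g|^2)\le L_1d$ \citep{Dal17}, we integrate by parts. Taking $V=|g|^2g$ in
\eqref{eq:ibp},
\[
\pi(|g|^4)=\pi\big(|g|^2\Delta U+2\langle g,g'g\rangle\big)
\le(d+2)L_1\,\pi(|g|^4)^{1/2}.
\]
Hence $\pi(|g|^4)\le Cd^2$, and
$\pi(f^2)^{1/2}\le h^{3/2}\pi(|g|^3)^{1/2}\le Cd^{3/4}h^{3/2}$.

The function $\psi$ is $\frac32$-Lipschitz, so $f$ is $\frac32L_1h$-Lipschitz.
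Couple $\nu p_t$ optimally with $\pi$ and use \eqref{eq:erg}. For all $t\ge0$,
\[
\|f(X_t)\|_2\le\pi(f^2)^{1/2}+\tfrac32L_1h\,\W(\nu p_t,\pi)\le CD,
\qquad D:=(dh)^{3/2}+h\,\W(\nu,\pi).
\]
Proposition~\ref{p:local} and \eqref{eq:S} now give $\|R_k\|_2\le CD$ and
$\|M_k\|_2\le Cdh$ for every $k$.

Subtract \eqref{eq:rk} from \eqref{eq:sde} and sum over the steps. The noise
increments cancel, leaving
\[
X_{t_n}-Y_n=h\sum_{k<n}\big(F(Y_k,\bar B^k)-F(X_{t_k},\bar B^k)\big)
+h\sum_{k<n}M_k+h\sum_{k<n}R_k .
\]
The $M_k$ are martingale differences, hence orthogonal in $L^2$. For $t_n\le T$
the middle term therefore has $L^2$-norm at most
$Ch\sqrt n\,dh\le C\sqrt T\,D$. By \eqref{eq:Flip},
\[
\|X_{t_n}-Y_n\|_2\le Ch\sum_{k<n}\|X_{t_k}-Y_k\|_2+C(\sqrt T+T)D .
\]
The discrete Gr\"onwall inequality gives the claim, with
$C_T=C(\sqrt T+T)e^{CT}$.
\end{proof}

\section{Proof of Proposition \ref{p:stab}}\label{app:stab}

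We have $|g(x)|\le L_1|x|+L_1'\sqrt d$. Letting $|x|\to\infty$ in
Assumption~\ref{a:diss} shows that $\mu\le L_1$, so $\mu h\le\frac12$. Since
$2L_1^2h\le\mu$,
\begin{equation}\label{eq:euler}
|x-hg(x)|^2\le(1-2\mu h+2L_1^2h^2)|x|^2+Cd
\le\big(1-\tfrac{\mu h}2\big)^2|x|^2+Cd .
\end{equation}
Next take $z=0$. Because $L_1h\le\frac12$, the stages satisfy
\[
|\Phi_1-x|=|a_{11}|\,h|g(x)|,\qquad
|\Phi_2-x|\le\big(|a_{21}|+|a_{22}|+\tfrac12|a_{11}a_{22}|\big)\,h|g(x)| .
\]
Thus $|F(x,0)-g(x)|\le AL_1h|g(x)|$, where
\[
A:=|\alpha a_{11}|+|\beta a_{21}|+|\beta a_{22}|+\tfrac12|\beta a_{11}a_{22}| .
\]
By the Cauchy--Schwarz inequality,
$A^2\le(\frac14+\frac16+\frac1{18}+\frac1{36})\kappa_1=\frac12\kappa_1$. The
first condition in \eqref{eq:order} gives $A\ge\frac12$. So
$A\le2A^2\le\kappa_1$, and $h\le\mu/(4\kappa_1L_1^2)$ yields
\begin{equation}\label{eq:corr}
h|F(x,0)-g(x)|\le\tfrac{\mu h}4|x|+C\sqrt d .
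\end{equation}
Combining \eqref{eq:Flip}, \eqref{eq:euler} and \eqref{eq:corr}, we obtain the
pathwise bound
\[
|Y_{n+1}|\le|Y_n-hF(Y_n,0)|+CS_n
\le\big(1-\tfrac{\mu h}4\big)|Y_n|+C\big(\sqrt d+S_n\big).
\]
Take $L^2$-norms, use \eqref{eq:S}, and sum the geometric series. \qed

\section{Proofs of Theorems \ref{t:small} and \ref{t:main}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{t:small}]
Set
\[
T:=1+\frac{\log(2\cK)}{\eta-\lambda},\qquad
h_*:=1\wedge\frac{e^{-\lambda T}}{2C_T}.
\]
Let $h\le h_*$ and $m:=\lfloor T/h\rfloor$, so that $0<T-1\le t_m\le T$. Then
$\cK e^{-\eta t_m}$ and $C_Th$ are both at most $\frac12e^{-\lambda t_m}$. Write
$w_n:=\W(\nu q_n,\pi)$. Applying \eqref{eq:block} to the initial laws $\nu q_n$
and $\nu$ gives
\[
w_{n+m}\le e^{-\lambda t_m}w_n+C_T(dh)^{3/2}\quad(n\ge0),\qquad
w_j\le(\cK+1)w_0+C_T(dh)^{3/2}\quad(0\le j<m).
\]
Write $n=km+j$ with $0\le j<m$, and iterate the first inequality $k$ times.
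Since $kt_m\ge t_n-T$,
\[
w_n\le\frac{C_T(dh)^{3/2}}{1-e^{-\lambda(T-1)}}
+(\cK+1)e^{\lambda T}e^{-\lambda t_n}w_0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Taking $V(x)=x$ in \eqref{eq:ibp} and using Assumption~\ref{a:diss}, we get
$\mu\,\pi(|x|^2)\le(1+\mu')d$. Therefore
\begin{equation}\label{eq:triv}
\W(\nu q_n,\pi)\le\|Y_n\|_2+C\sqrt d,\qquad n\ge0 .
\end{equation}
In particular, $\W(\nu,\pi)\le C\sqrt d$. Since $\cK\ge1$, the stated $\lambda$
lies in $(0,\eta)$. Let $h_*$ be the corresponding threshold in
Theorem~\ref{t:small}. If $h\le h_*$, that theorem gives \eqref{eq:main}. If
$h_*<h\le h_0$, then \eqref{eq:triv} and Proposition~\ref{p:stab} give
\[
\W(\nu q_n,\pi)\le C\sqrt d/h\le Ch_*^{-5/2}\,d^{3/2}h^{3/2}.
\]
As $h_*$ does not depend on $d$, $h$ or $n$, this is again \eqref{eq:main}.
\end{proof}

\end{document}
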